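# Chance Constrained Problems with Convex or Definable Data: Regularization, Second-Order Points and Strong Stationarity under Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study joint chance constrained problems with finitely many scenarios and twice continuously differentiable data. Adam and Branda related limits of stationary points of an exponential regularization to a continuous relaxation of the problem. Such limits may still admit feasible descent directions. We obtain strong stationarity for the chance constrained problem itself under three assumptions: the points satisfy the weak second-order necessary condition, a linear independence constraint qualification holds at the limit, and the data are convex or definable (for instance, real analytic). If the $S$ scenarios are equally likely and the risk level is a multiple of $1/S$, the regularization needs no change. Apart from a trivial case, it fails for all other probabilities and risk levels. We therefore give a modification of the same size which works for all of them and tolerates stationarity residuals of order $1/t$, where $t$ is the regularization parameter. For convex data, the limits are local minima. Examples show that none of the three assumptions can be omitted.

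**Keywords** Chance constrained programming · Regularization · Strong stationarity · Second-order conditions · O-minimal structures

**Mathematics Subject Classification** 90C15 · 90C26 · 90C46

## 1 Introduction

A chance constrained problem (CCP) requires random inequalities to hold with a prescribed probability. The model goes back to [1], and its theory and applications are surveyed in [2]. We consider distributions with finitely many scenarios, which arise in particular from sampling [3]. The feasible set is then a union of possibly exponentially many pieces. A point which is optimal for one piece can often be improved inside another.

Several ways of handling this structure are available. Mixed-integer formulations [4] aim at global solutions. Continuous approximations of the indicator or quantile function are analyzed in [5–7]. For convex random constraints, the method of [8] finds KKT points of a difference of convex reformulation. The recent penalty approach [9] gives stationarity results for a lifted problem, whose local minima project to local minima of the CCP under an additional condition. The method of [10] treats the pieces directly, at the price of subproblems with cardinality constraints. Optimality conditions and a locally convergent Newton method were given in [11].

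Our starting point is the regularization of Adam and Branda [12], extended to joint constraints in [13]. It replaces the CCP by a sequence of ordinary nonlinear programs. The main result, [12, Theorem 3.1], states that limits of their KKT points are stationary for a *relaxed* problem, which amounts to the KKT conditions for one piece. Stationarity for the CCP requires them for every piece through the point. Algorithm 2 of [12] therefore ends with a separate test and a possible restart. Its authors report that the restart was hardly ever needed.

We prove that the limit is stationary for every piece, with one common multiplier, provided that the approximating points satisfy the weak second-order necessary condition. We assume linear independence of the active gradients at the limit and convex or definable $C^2$ data. Neither strict complementarity nor a second-order sufficient condition is needed, and the limit need not be an isolated stationary point. Under these assumptions, the results are as follows.

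- The conclusion holds for the exponential regularization of [12, 13] if the $S$ scenarios are equally likely and the risk level is a multiple of $1/S$ (Theorem 3.1(i)). If at least one scenario may be violated, these are the only probabilities and risk levels for which it holds (Theorem 4.1).
- With scenario-dependent rates and a small logarithmic term, the conclusion holds for all probabilities and risk levels (Theorem 3.1(ii)).
- In both cases the limit is a local minimum of the CCP if the data are convex. If the objective is also strictly convex, the possible limits are exactly the local minima (Corollary 3.1).

Our hypotheses are stronger than those of [12], and we show that the stronger conclusion fails without any one of them. To our knowledge, this conclusion has not been obtained before for a smooth regularization of a CCP without a further nondegeneracy condition.

Some ingredients come from other areas. For complementarity constraints, Fukushima and Pang [14] and Scholtes [15] used the negative curvature of a regularization to obtain B-stationary limits, under additional nondegeneracy or strict complementarity assumptions. Step 2 of our proof follows their idea. Birgin and Martínez [16] recently obtained B-stationary limits for cardinality constraints under linear independence by explicit swaps of variables. Logarithmic penalties are standard in sparse optimization [17], and lower bounds on nonzero entries were derived from second-order conditions in [18]. Differentiation along definable curves is a classical technique, see [19, 20]. What has to be added here is an analysis of the probability budget shared by the scenarios, together with Lemma 6.1, which takes the place of strict complementarity.

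Section 2 introduces the stationarity concepts. Section 3 contains the regularized problems and the convergence theorem, and Sect. 4 shows that the theorem is sharp. The one lemma which uses convexity or definability is proved in the Appendix.

## 2 Problem Formulation and Optimality Conditions

Let the scenarios $\xi_1,\dots,\xi_S$ have positive probabilities $p_1,\dots,p_S$, and let $0<\varepsilon<1$. We write $p(I)=\sum_{i\in I}p_i$ and $g_{ik}(x)=g_k(x,\xi_i)$ for $k=1,\dots,K$, and omit $k$ if $K=1$. The violation of scenario $i$ is
$$G_i(x):=\max\{0,g_{i1}(x),\dots,g_{iK}(x)\}.$$
We consider the problem
$$
\begin{aligned}
\underset{x\in\mathbb R^n}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad & p(\{i: G_i(x)=0\})\ge 1-\varepsilon,\\
& h_j(x)\le 0,\quad j=1,\dots,J,
\end{aligned}\tag{1}
$$
where $f$, $g_{ik}$ and $h_j$ are of class $C^2$. For a fixed point $\bar x$, we define
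$$
\begin{aligned}
I_+&:=\{i:G_i(\bar x)>0\},\qquad I_0:=\{i:\max_k g_{ik}(\bar x)=0\},\\
I_d&:=\{i\in I_0: p(I_+)+p_i\le\varepsilon\}.
\end{aligned}
$$
Thus $I_d$ consists of the active scenarios which may still be dropped.

### 2.1 Stationarity for CCP

We introduce variables $w=(x,u)\in\mathbb R^{n+S}$ and the system
$$
g_{ik}(x)-u_i\le0,\qquad -u_i\le 0,\qquad h_j(x)\le0\qquad\text{for all } i,k,j.\tag{2}
$$
Its inequalities will be listed as $c_m(w)\le 0$.

**Assumption 2.1** The gradients of the constraints in (2) which are active at $\bar w:=(\bar x,G(\bar x))$ are linearly independent.

This implies that the active gradients $\nabla g_{ik}(\bar x)$, $i\in I_0$, and $\nabla h_j(\bar x)$ are linearly independent. For $K=1$ the two conditions are equivalent.

**Assumption 2.2** On some open ball around $\bar x$, the functions $f$, $g_{ik}$, $h_j$ are either all convex or all definable in one o-minimal expansion of the real field.

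The second alternative covers semialgebraic data and real analytic data, see [21].

Let $\bar x$ be feasible. We call $I\subset I_0$ *admissible* if $p(I_+)+p(I_0\setminus I)\le\varepsilon$. Near $\bar x$, the feasible set of (1) is the union over all admissible $I$ of the pieces
$$Z_I:=\{x: g_{ik}(x)\le0 \text{ for } i\in I \text{ and all } k,\ \ h_j(x)\le 0\text{ for all } j\}.$$
The KKT conditions for minimizing $f$ on $Z_I$ read
$$
\begin{gathered}
\nabla f(\bar x)+\sum_{i,k}\bar\lambda_{ik}\nabla g_{ik}(\bar x)+\sum_j\bar\mu_j\nabla h_j(\bar x)=0,\qquad \bar\lambda,\bar\mu\ge0,\\
\bar\lambda_{ik}g_{ik}(\bar x)=0,\qquad \bar\mu_jh_j(\bar x)=0,\qquad \bar\lambda_{ik}=0\ \text{ for } i\notin I.
\end{gathered}\tag{3}
$$
We call $\bar x$ *stationary* if (3) is solvable for every admissible $I$. This is the optimality condition of [12, Theorem 2.1], and it excludes feasible first-order descent directions. We call $\bar x$ *strongly stationary* if (3) is solvable for $I=I_0\setminus I_d$. The following relations are elementary.

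**Lemma 2.1** *Strongly stationary points are stationary, and the converse holds under Assumption 2.1. If the data are convex near a stationary point, then it is a local minimum of (1).*

*Proof* Every admissible set contains $I_0\setminus I_d$, which gives the first claim. Under Assumption 2.1, the multipliers for $I=I_0$ are unique. Since $I_0\setminus\{i\}$ is admissible for each $i\in I_d$, the converse follows. For convex data, (3) implies that $\bar x$ minimizes $f$ locally on each of the finitely many pieces. □

### 2.2 Relation to the Relaxed Problem

Let $K=1$. The relaxed problem of [12] replaces the chance constraint by
$$p^\top y\ge1-\varepsilon,\qquad y\in[0,1]^S,\qquad y_ig_i(x)\le 0.$$
A feasible pair $(\bar x,\bar y)$ is stationary for it if (3) holds for the single admissible set $I=\{i\in I_0:\bar y_i>0\}$. Hence stationarity of $\bar x$ for (1) implies stationarity of every feasible pair $(\bar x,\bar y)$. With the exponential function used in the computations of [12], the regularized problem is
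$$
\begin{aligned}
\underset{x,y}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad& p^\top y\ge1-\varepsilon,\quad y\in[0,1]^S,\quad y_i\le e^{-tg_i(x)},\quad h_j(x)\le 0.
\end{aligned}\tag{4}
$$
Its KKT points do not suffice for our purpose.

**Example 2.1** Let $S=2$, $p_1=p_2=\varepsilon=\frac12$, $g_i(x)=x_i$ and $f(x)=-x_1-x_2$. Then $x_1=x_2=t^{-1}\ln 2$, $y=(\frac12,\frac12)$ is a KKT point of (4). Its limit is stationary for the relaxed problem, and both assumptions above hold at $\bar x=0$. Nevertheless, $(1,0)$ is a feasible descent direction for (1).

**Remark 2.1** The constraint qualification in [12, Theorem 3.1] is the Mangasarian–Fromovitz condition (MFCQ) for the minimal admissible sets. It needs to be strengthened even for the conclusion stated there. To see this, replace the functions in Example 2.1 by $g_{1,2}(x)=x_1^2\pm x_2$ and $f(x)=x_1$. The points $x=(-\sqrt{t^{-1}\ln2},0)$, $y=(\frac12,\frac12)$ are KKT points of (4), because $\nabla g_1+\nabla g_2$ is a negative multiple of $\nabla f$ there. MFCQ holds at the origin for $I=\{1\}$ and $I=\{2\}$, but (3) has no solution for any $I$. The proof in [12] uses MFCQ for the set $\{i\in I_0:\bar y_i>0\}$. We do not rely on that theorem.

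## 3 Regularized Problems

For $t>1$, we consider
$$
\begin{aligned}
\underset{x,u}{\text{minimize}}\quad & f(x)+\sum_{i=1}^S\omega_t(u_i)\\
\text{subject to}\quad & \sum_{i=1}^Sp_ie^{-t_iu_i}\ge1-\varepsilon\quad\text{and (2)},
\end{aligned}\tag{5}
$$
and call the first constraint the *budget constraint*. We use two choices of the parameters:

- the *basic scheme*: $t_i=t$ and $\omega_t=0$;
- the *modified scheme*: $t_i=t^{1+p_i}$ and $\omega_t(s)=t^{-1}\ln(1+t^{2/3}s)$.

In the modified scheme,
$$\omega_t'(s)=\frac{1}{t(s+t^{-2/3})},\qquad -\omega_t''(s)=\frac1{t(s+t^{-2/3})^2}.$$
In both schemes, $t\le t_i\le t^2$ and $0\le\omega_t'\le t^{-1/3}$ on $[0,\infty)$.

Let $\alpha$ be the multiplier of the budget constraint, and let $\lambda_{ik},\beta_i,\mu_j$ be the multipliers of (2). We set
$$
y_i:=e^{-t_iu_i},\quad a_i:=p_it_iy_i,\quad \pi_i:=\omega_t'(u_i)+\alpha a_i,\quad \kappa_i:=-\omega_t''(u_i)+\alpha t_ia_i,\tag{6}
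$$
as well as $\Lambda_i:=\sum_k\lambda_{ik}$ and
$$H:=\nabla^2f(x)+\sum_{i,k}\lambda_{ik}\nabla^2g_{ik}(x)+\sum_j\mu_j\nabla^2h_j(x).$$
A feasible point of (5) is a *second-order point with tolerance* $\eta\ge0$ if there are nonnegative multipliers, equal to zero for inactive constraints, such that
$$
\Big\|\nabla f(x)+\sum_{i,k}\lambda_{ik}\nabla g_{ik}(x)+\sum_j\mu_j\nabla h_j(x)\Big\|\le\eta,\tag{7}
$$
$$
\Lambda_i+\beta_i=\pi_i,\qquad i=1,\dots,S,\tag{8}
$$
and such that every $z=(d,v)$ orthogonal to the gradients of all active constraints satisfies
$$
d^\top Hd-\sum_i\kappa_iv_i^2\ge-\eta\|z\|^2.\tag{9}
$$
For $\eta=0$, we call the point *exact*. In that case (7)–(9) are the KKT conditions and the weak second-order necessary condition.

The substitution $y_i=e^{-tu_i}$ identifies the basic scheme with the part $y>0$ of (4), or of its joint version. Exact second-order points correspond to each other, since the conditions are invariant under a smooth change of variables and under multiplication of constraints by positive smooth functions. At a KKT point of (4) with some $y_i=0$, the multipliers of the budget and scenario constraints vanish, see [12, Lemma 3.1]. Such points fall under the case $\alpha=0$ of Lemma 3.2 below, with $u=G(x)$, where (9) is not used. Hence our convergence results for the basic scheme apply to (4).

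From now on, $t$ runs through a sequence tending to infinity. We do not relabel subsequences and mostly suppress the dependence on $t$. For positive quantities, $A\gtrsim B$ means $B=O(A)$, and $A\asymp B$ means that both $A\gtrsim B$ and $B\gtrsim A$. A quantity is *exponentially small* if it is $O(e^{-\rho t})$ for some $\rho>0$.

Suppose that $(x^t,u^t)$ is feasible for (5) and $x^t\to\bar x$. For $i\in I_+$, the value $u_i$ is bounded away from zero, so $y_i$ and $a_i$ are exponentially small. The budget constraint then gives $p(I_+)\le\varepsilon$. Thus $\bar x$ is feasible for (1). The next two lemmas hold for both schemes and for all $p$ and $\varepsilon$.

**Lemma 3.1** *Let $w^t=(x^t,G(x^t))$ be feasible for (5) with active budget constraint, let $x^t\to\bar x$, and let Assumption 2.1 hold. Along a subsequence, the sets $A:=\{m:c_m(w^t)=0\}$ and $V:=\{i:u_i>0\}$ are constant, $V=I_+\cup V_0$ with $V_0\subset I_0$, and the following hold.*

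1. *We have $p(V)>\varepsilon$, and there is $l\in V_0$ such that $y_l\gtrsim 1$.*
2. *The space $T^t:=\{z:\nabla c_m(w^t)^\top z=0,\ m\in A\}$ contains vectors $z^i=(d^i,v^i)$, $i\in V_0$, which are bounded in $t$ and satisfy $v^i_i=1$ and $v^i_{i'}=0$ for $i'\in V_0\setminus\{i\}$.*
3. *The linear form $b(d,v):=\sum_ia_iv_i$ satisfies $b(z^l)\gtrsim t$.*

*Proof* The claims about $A$ and $V$ follow from finiteness and continuity. The active budget constraint reads
$$
\sum_{i\in V}p_iy_i=p(V)-\varepsilon.\tag{10}
$$
Since $\varepsilon>0$, the set $V$ is nonempty, and so the constant on the right is positive. As $y_i\to0$ on $I_+$, the first assertion holds along a subsequence.

For $i\in V_0$, the constraint $-u_i\le0$ is active at $\bar w$ but not at $w^t$. By Assumption 2.1, the gradients of these constraints and the vectors $\nabla c_m(w^t)$, $m\in A$, form the rows of a matrix whose limit has full row rank. This matrix has a bounded right inverse, which yields the second assertion.

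Finally, vectors in $T^t$ satisfy $v_i=0$ for $i\notin V$. Hence $b(z^l)=a_l+o(1)$, and $a_l\gtrsim t_l\ge t$. □

**Lemma 3.2** *Let feasible points $(x^t,u^t)$ and multipliers as above satisfy (7) and (8) with $\eta_t\to0$. Let $x^t\to\bar x$, and let Assumption 2.1 hold. Along a subsequence, $(\lambda,\mu)$ converges to a solution $(\bar\lambda,\bar\mu)$ of (3) with $I=I_0$, and one of the following holds:*

1. *$\alpha=0$ for all $t$, and $\bar\lambda=0$;*
2. *$\alpha>0$ for all $t$, the hypotheses and conclusions of Lemma 3.1 hold, and $\alpha t_l=O(1)$.*

*Proof* We may assume that $\alpha$ is always zero or always positive. Put $R:=1+\sum_{i\in I_0}\Lambda_i+\sum_j\mu_j$.

If $\alpha>0$, then the budget constraint is active and all $\pi_i$ are positive. By (8) and complementarity, $u^t=G(x^t)$, so Lemma 3.1 applies. Since $u_l>0$, we have $\alpha a_l\le\pi_l=\Lambda_l\le R$. Therefore $\alpha t_l=O(R)$.

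In both cases, we obtain $\Lambda_i\le t^{-1/3}+\alpha a_i=o(R)$ for $i\in I_+$. Moreover, for large $t$ we have $\lambda_{ik}=0$ if $g_{ik}(\bar x)<0$, and $\mu_j=0$ if $h_j(\bar x)<0$. If $R$ were unbounded, dividing (7) by $R$ would give in the limit a nontrivial linear relation between the active gradients $\nabla g_{ik}(\bar x)$, $i\in I_0$, and $\nabla h_j(\bar x)$. This contradicts Assumption 2.1.

Hence the multipliers are bounded, and every cluster point solves (3) with $I=I_0$. If $\alpha=0$, then $\Lambda_i\le t^{-1/3}$ for all $i$, and so $\bar\lambda=0$. □

We can now prove the main result.

**Theorem 3.1** *Let $(x^t,u^t)$ be second-order points of (5) with tolerances $\eta_t$. Let $x^t\to\bar x$, and let Assumptions 2.1 and 2.2 hold at $\bar x$. Suppose that either*

*(i) the basic scheme is used, $p_i=1/S$ for all $i$, $\varepsilon S$ is an integer, and $\eta_t$ is exponentially small; or*

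*(ii) the modified scheme is used, $p$ and $\varepsilon$ are arbitrary, and $\eta_t=O(1/t)$.*

*Then $\bar x$ is a strongly stationary point of the chance constrained problem (1).*

*Proof* We pass to the subsequence from Lemma 3.2. For contradiction, assume that $\bar\lambda_{qk}>0$ for some $q\in I_d$ and some $k$. Then the second alternative of that lemma holds, and we use the notation of Lemma 3.1. The matrices $H$ are bounded, $\alpha=O(1/t)$, and $u_l=-t_l^{-1}\ln y_l=O(1/t)$.

*Step 1: the set $W:=V_0\setminus\{l\}$ is nonempty.* From $\Lambda_q\le\pi_q\le t^{-1/3}+\alpha t_q$ we get $\alpha t_q\gtrsim1$. Since $\alpha t_l=O(1)$, it follows that $t_l=O(t_q)$. In case (ii) this implies $p_l\le p_q$. In case (i) we have $p_l=p_q$, and we note that $\alpha t\asymp 1$. In both cases,
$$p(I_+)+p_l\le p(I_+)+p_q\le\varepsilon<p(V),$$
which proves the claim.

*Step 2: $\kappa_i=O(1)$ for $i\in W$.* First, $\kappa_l\to\infty$. Indeed, $\kappa_l=\alpha ta_l\gtrsim t$ in case (i), and $\kappa_l\ge-\omega_t''(u_l)\gtrsim t^{1/3}$ in case (ii).

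For $i\in W$, choose numbers $s,s'$ with $\max\{|s|,|s'|\}=1$ and $b(sz^i+s'z^l)=0$. The bounded vector $sz^i+s'z^l$ may be inserted into (9). As all $\kappa_{i'}$ are nonnegative, we obtain $\kappa_is^2+\kappa_l(s')^2=O(1)$. Hence $s'\to0$, so $|s|=1$ for large $t$, and the claim follows.

*Step 3: comparison of the small quantities.* Define
$$\gamma:=\sum_{i\in W}\pi_iu_i>0.$$
We show that $\pi_i\to0$ and $a_i=O(t)$ for $i\in W$, and that
$$
u_l+\eta_t+\sum_{i\in I_+}(\pi_i+a_i)+\sum_{i\in W}\frac{a_i^2}{t^2\kappa_i}=O(\gamma).\tag{11}
$$

Consider case (i). For all $i$ we have $a_i=ty_i/S$, $\pi_i\asymp y_i$ and $\kappa_i=t\pi_i$. Let $i\in W$. Step 2 gives $y_i=O(1/t)$, so $\pi_i\to0$ and $tu_i\to\infty$. Consequently,
$$\frac{a_i^2}{t^2\kappa_i}\asymp\frac{y_i}{t}=O(\pi_iu_i)=O(\gamma).$$
Since $u_i\to0$, we also have $y_i/t=e^{-o(t)}$. Thus every exponentially small quantity is $O(\gamma)$. This covers $\eta_t$ and the sum over $I_+$.

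It remains to estimate $u_l$. By (10), the sum $\sum_{i\in V}y_i=|V|-\varepsilon S$ is a positive integer. All its terms except $y_l\le1$ tend to zero, so it equals one. Therefore
$$u_l=-\frac1t\ln\Big(1-\sum_{i\in W\cup I_+}y_i\Big)=O\Big(\sum_{i\in W\cup I_+}\frac{y_i}t\Big)=O(\gamma).$$

Consider now case (ii), and let $i\in W$. By Step 2, $t^{-1}(u_i+t^{-2/3})^{-2}=O(1)$, which implies $u_i\gtrsim t^{-1/2}$. Hence $a_i\le t^2e^{-tu_i}$ decays faster than every power of $1/t$. It follows that $\pi_i=O(t^{-1/2})$ and
$$\pi_iu_i=\frac{u_i}{t(u_i+t^{-2/3})}+\alpha a_iu_i=\frac{1+o(1)}t.$$
Thus $\gamma\asymp1/t$. The quantities $u_l$ and $\eta_t$, as well as $\pi_i$ and $a_i$ for $i\in I_+$, are all $O(1/t)$. So is the last sum in (11), because $\kappa_i\ge1/t$ for $i\in W$ and large $t$.

*Step 4: $H$ is almost positive semidefinite on a subspace.* Below, $C$ denotes constants independent of $t$ and $z$. Let $z=(d,v)\in T^t$ satisfy $v_l=0$, and put $s:=b(z)/b(z^l)$. Then
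$$|s|\le C\sum_{i\in W\cup I_+}\frac{a_i}t|v_i|,$$
and in particular $|s|\le C\|z\|$. The vector $z-sz^l$ may be inserted into (9), and it has the same components $v_i$, $i\in W$, as $z$. Therefore
$$
\begin{aligned}
d^\top Hd&\ge\sum_{i\in W}\kappa_iv_i^2-C|s|\,\|z\|-C\eta_t\|z\|^2\\
&\ge\sum_{i\in W}\Big(\kappa_iv_i^2-C\frac{a_i}t|v_i|\,\|z\|\Big)-C\Big(\eta_t+\sum_{i\in I_+}a_i\Big)\|z\|^2.
\end{aligned}
$$
Minimizing each term of the first sum over $|v_i|$ and using (11), we obtain
$$
d^\top Hd\ge-C\gamma\|z\|^2\qquad\text{for all } z\in T^t\text{ with } v_l=0.\tag{12}
$$

*Step 5: the contradiction.* For $m\in A$, let $\nu_m$ be the multiplier of $c_m$, with one change: to the constraint $-u_i\le0$, $i\notin V$, we assign $\beta_i-\pi_i=-\Lambda_i$. Then $\nu$ converges, and so does $\pi_l=\Lambda_l$. Put
$$\ell(w,\nu):=f(x)+\sum_{m\in A}\nu_mc_m(w).$$
Consider the gradient of $\ell(\cdot,\nu)+\sum_{i\in V_0}\pi_iu_i$ at $w^t$, with $\nu$ and $\pi$ held fixed. By (7), its $x$-part has norm at most $\eta_t$. By (8), its $u_i$-component equals $-\pi_i$ for $i\in I_+$ and zero otherwise. So this gradient is $O(\gamma)$ by (11), and the same is true of $u_l$.

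The Hessian form of $\ell(\cdot,\nu)$ is $d^\top Hd$, which satisfies (12). If the data are convex, then so is $\ell(\cdot,\nu)$, because negative $\nu_m$ occur only for linear constraints. The linear independence required in Lemma 6.1 was observed in the proof of Lemma 3.1. Hence $(w^t,\nu,(\pi_i)_{i\in V_0})$ is a sequence of the kind which Lemma 6.1 excludes under either alternative of Assumption 2.2. This contradiction shows that $\bar\lambda_{qk}=0$ for all $q\in I_d$ and all $k$. □

**Remark 3.1** For equal probabilities and $\varepsilon\ge 1/S$, replacing $\varepsilon$ by $\lfloor\varepsilon S\rfloor/S$ does not change (1). The integrality condition in (i) can thus be arranged before regularizing.

**Remark 3.2** Affine constraints $h_j$ may be linearly dependent among themselves, so linear equations are allowed. It suffices that Assumption 2.1 holds after their active gradients are replaced by a basis of their span. Indeed, by Carathéodory's theorem we may move their multipliers at $x^t$ to a linearly independent subfamily. We extend it to a maximal independent family of the affine $h_j$ active at $x^t$, make this family constant along a subsequence, and delete the other affine $h_j$. Conditions (7)–(9) are preserved, and Theorem 3.1 applies to the smaller problem.

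Next we show that second-order points exist where one expects them. We call $x$ a local minimum of (5) if $(x,G(x))$ is one. Replacing $u$ by $G(x)$ preserves feasibility and does not increase the objective, so it suffices to compare with points of the form $(x',G(x'))$.

**Proposition 3.1** *Consider either scheme with arbitrary $p$ and $\varepsilon$, and let Assumption 2.1 hold at $\bar x$.*

1. *If local minima $x^t$ of (5) converge to $\bar x$, then $(x^t,G(x^t))$ is an exact second-order point for all large $t$.*
2. *If $\bar x$ is a strict local minimum of (1), then it is a limit of local minima of (5).*

*Proof* For the first part, it suffices to show that the active gradients of (5) are linearly independent for large $t$, see [22, Theorems 12.1 and 12.5]. Suppose that this fails along a subsequence. The active gradients of (2) are independent by continuity, so the budget constraint is active and its gradient is a combination of them. Then $b$ vanishes on $T^t$, which contradicts Lemma 3.1.

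For the second part, take a closed ball around $\bar x$ in which $\bar x$ is the only minimizer of (1). The point $(\bar x,G(\bar x))$ is feasible for (5). Let $x^t$ minimize (5) over this ball, with $u=G(x)$. Since $\omega_t\to0$ uniformly on bounded subsets of $[0,\infty)$, every cluster point of $x^t$ is feasible for (1) and has value at most $f(\bar x)$. Hence $x^t\to\bar x$, and $x^t$ is eventually interior to the ball. □

**Corollary 3.1** *In the setting of Theorem 3.1, let the data be convex. Then $\bar x$ is a local minimum of (1). If $f$ is strictly convex, then in both cases (i) and (ii) a point satisfying Assumption 2.1 is a limit of exact second-order points if and only if it is a local minimum of (1).*

*Proof* Combine Theorem 3.1, Lemma 2.1 and Proposition 3.1. If $f$ is strictly convex, every local minimum is strict, because the pieces $Z_I$ are convex. □

## 4 Sharpness of the Results

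We first determine exactly when the basic scheme suffices.

**Theorem 4.1** *Fix $p$ and $\varepsilon$, and consider the basic scheme. The following statements are equivalent.*

*(a) For all data, every limit of exact second-order points at which Assumptions 2.1 and 2.2 hold is stationary for (1).*

*(b) For all polynomial data with $n=2$, $K=1$ and $J=0$, every limit of local minima of (5) at which Assumption 2.1 holds is stationary for (1).*

*(c) Either $\varepsilon<\min_ip_i$, or all $p_i$ equal $1/S$ and $\varepsilon S$ is an integer.*

*Proof* If $\varepsilon<\min_ip_i$, then $I_d=\emptyset$ and Lemma 3.2 gives strong stationarity. Together with Theorem 3.1, this shows that (c) implies (a). Proposition 3.1 shows that (a) implies (b). Assume now that (b) holds and that $p_q\le\varepsilon$ for some $q$.

Suppose that $p_l>\varepsilon$ for some $l$. Take $g_l=x_1$, $g_q=x_2$, $g_i=-1$ for the other scenarios, and $f=-x_1-p_qx_2$. At
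$$x^t=\Big(\frac1t\ln\frac{p_l}{p_l-\varepsilon},\,0\Big),\qquad u^t=G(x^t),$$
the KKT conditions hold with $\alpha=1/(t(p_l-\varepsilon))$, $\lambda_l=1$, $\lambda_q=p_q$ and $\beta_i>0$ for all $i\ne l$. There are $S+2$ active constraints in $S+2$ variables, with independent gradients and positive multipliers. Hence $x^t$ is a local minimum. Its limit $0$ satisfies Assumption 2.1 and admits the feasible descent direction $(0,1)$, contrary to (b). Therefore $p_i\le\varepsilon$ for all $i$.

Call $Q\subset\{1,\dots,S\}$ a cover if $p(Q)>\varepsilon$. We have shown that every cover has at least two elements. Suppose that some minimal cover $Q$ contains $l$ with $p(Q\setminus\{l\})<\varepsilon$. Choose $i_0\in Q\setminus\{l\}$ and set
$$g_{i_0}=x_1,\qquad g_l=x_2,\qquad f=-x_2+(x_1^2-x_2)^2,$$
with $g_i=1$ on the rest of $Q$ and $g_i=-1$ outside $Q$. Let $\sigma:=p(Q)-\varepsilon\in(0,p_l)$ and $\theta:=\ln(p_l/\sigma)$. For $x\ge0$ and $u=G(x)$, the budget constraint reads
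$$p_{i_0}e^{-tx_1}+p_le^{-tx_2}+p(Q\setminus\{i_0,l\})e^{-t}\ge\sigma.$$
Feasible points in the box $[\frac12\sqrt{\theta/t},\,2\sqrt{\theta/t}]\times[0,2\theta/t]$ thus satisfy $x_2\le\theta/t+o(t^{-2})$. The point $(\sqrt{\theta/t},\theta/t)$ is feasible and has value $-\theta/t$. Hence a minimizer $x^t$ over the feasible part of the box satisfies
$$0\le(x_1^2-x_2)^2\le x_2-\theta/t=o(t^{-2}).$$
For large $t$ it lies in the interior of the box, so it is a local minimum. Its limit $0$ satisfies Assumption 2.1. Since $p(Q\setminus\{i_0\})\le\varepsilon$, the descent direction $(0,1)$ is feasible, which again contradicts (b).

Consequently, $p(Q\setminus\{l\})=\varepsilon$ for every minimal cover $Q$ and every $l\in Q$. In particular, the probabilities are equal within each minimal cover. Fix such $Q$ and $l$, and let $i\notin Q$. The cover $(Q\setminus\{l\})\cup\{i\}$ contains a minimal cover, which must contain $i$ and an element of $Q$. Hence $p_i=p_l$. So all probabilities equal $1/S$, and $\varepsilon S=|Q|-1$. □

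The remaining examples apply to both schemes. In all of them the probabilities are equal, and $\tau$ denotes the common value of the $t_i$. Example 2.1, with $x_1=x_2=\tau^{-1}\ln2$, shows that the second-order condition cannot be omitted.

**Example 4.1** (*Linear independence cannot be replaced by MFCQ or by affinity.*) Let $S=3$, $\varepsilon=\frac13$, $g_1=g_2=x_1$, $g_3=x_2$ and $f=-2x_1-x_2$. At $x^t=(\tau^{-1}\ln2,0)$ we have $y=(\frac12,\frac12,1)$. Choose $\alpha>0$ with $\pi_1=\pi_2=1$. Then $\pi_3\to2$, so for large $t$ the KKT conditions hold with $\lambda=(1,1,1)$ and $\beta_3>0$. The five active constraints in five variables have independent gradients and positive multipliers. Thus $x^t$ is a strict local minimum and gives an exact second-order point. Its limit admits the feasible descent direction $(0,1)$.

Some such restriction is to be expected. For $f=-x_0$ and $g_i=\zeta_i^\top x-\delta_ix_0$, the origin is nonstationary exactly when at least $(1-\varepsilon)S$ of the inequalities $\zeta_i^\top x\le\delta_i$ have a common solution. Deciding this is NP-hard [23].

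**Example 4.2** (*Smoothness cannot replace Assumption 2.2.*) Let $S=2$, $\varepsilon=\frac12$, $g_i=x_i$ and $f=-x_2+\psi(x_1)$, where $\psi(s)=e^{-1/s^2}\sin^2(1/s)$ and $\psi(0)=0$. These data are of class $C^\infty$. For every positive zero $s$ of $\psi$, the point $(s,0)$ is a strict local minimum of (1). By Proposition 3.1 and a diagonal argument, the origin is a limit of exact second-order points. It satisfies Assumption 2.1 and admits the feasible descent direction $(0,1)$.

**Example 4.3** (*The tolerances cannot be enlarged.*) Take the constraints of Example 4.2 and $f=-x_2$, so that the origin is not stationary. Let $s\to0$ with $\tau s\to\infty$. Put $x_1=u_1=s$, determine $x_2=u_2$ by $y_1+y_2=1$, and choose $\alpha$ with $\pi_2=1$. Then $x^t\to0$. With $\lambda_i=\pi_i$, the residual in (7) is $\pi_1$. In (9), we have $H=0$ and $v_2=-(y_1/y_2)v_1$. So this is a second-order point with tolerance
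$$\omega_t'(s)-\omega_t''(s)+O(\tau e^{-\tau s}).$$
Let $\eta_t\in(0,1]$. For the basic scheme with $t^{-1}\ln\eta_t\to0$, take $s=t^{-1}\ln(t^2/\eta_t)$. For the modified scheme with $t\eta_t\to\infty$, take $s=2(t\eta_t)^{-1/2}$. In both cases the tolerance is at most $\eta_t$ for large $t$.

## 5 Conclusions

For convex or definable $C^2$ data and under linear independence, second-order points of a smooth regularization lead to strongly stationary points of the chance constrained problem itself. At the limit, no search through the scenario subsets is needed. The exponential scheme of Adam and Branda has this property for equally likely scenarios and a suitably rounded risk level, and the modified scheme has it for every finite distribution. The results are asymptotic and concern convergent sequences. We have not tested the modified scheme numerically.

## Appendix

We use the following properties of an o-minimal expansion of the real field, see [21].

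- Sets described by first-order formulas in definable functions are definable. In particular, derivatives of definable functions are definable.
- (*Curve selection.*) Every point in the closure of a definable set is the limit, as $s\searrow0$, of a definable curve $(0,s_0)\ni s\mapsto w(s)$ in that set.
- (*Monotonicity.*) A definable function on $(0,s_0)$ is, after decreasing $s_0$, of class $C^1$ with a derivative that is everywhere positive, everywhere negative or identically zero.

The vectors $e_i$ below are the unit vectors of $\mathbb R^N$.

**Lemma 6.1** *Let $F$ and finitely many $c_m$, $m\in A$, be $C^2$ functions on an open ball $U$ around $\bar w\in\mathbb R^N$, and put $\ell(w,\nu):=F(w)+\sum_m\nu_mc_m(w)$. Let $W\ne\emptyset$ be a set of coordinate indices, let $l\notin W$ be another one, and put $V_0:=W\cup\{l\}$. Assume that $\bar w_i=0$ for $i\in V_0$ and that the vectors $\nabla c_m(\bar w)$, $m\in A$, and $e_i$, $i\in V_0$, are linearly independent. Write*
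$$\gamma:=\sum_{i\in W}\pi_iw_i,\qquad r:=\nabla_w\ell(w,\nu)+\sum_{i\in V_0}\pi_ie_i,\qquad B:=\nabla^2_{ww}\ell(w,\nu).$$
*For fixed $M>0$, let $\Sigma$ be the set of all $(w,\nu,\pi)$ with $w\in U$ such that*

*(a) $c_m(w)=0$ for $m\in A$, and $w_i>0$, $\pi_i>0$ for $i\in W$;*

*(b) $|w_l|\le M\gamma$ and $\|r\|\le M\gamma$;*

*(c) $z^\top Bz\ge-M\gamma\|z\|^2$ whenever $z_l=0$ and $\nabla c_m(w)^\top z=0$ for all $m\in A$.*

*Let $(\bar\nu,\bar\pi)$ satisfy $\bar\pi_i=0$ for $i\in W$. Then:*

1. *No sequence in $\Sigma$ along which $\ell(\cdot,\nu)$ is convex converges to $(\bar w,\bar\nu,\bar\pi)$.*
2. *If $F$ and all $c_m$ are definable, no sequence in $\Sigma$ converges to $(\bar w,\bar\nu,\bar\pi)$.*

*Proof* 1. Suppose that such a sequence exists. Then $c_m(\bar w)=0$ for $m\in A$. For a member $(w,\nu,\pi)$ of the sequence, the convex function $w'\mapsto\ell(w',\nu)+\sum_{i\in V_0}\pi_iw'_i$ has gradient $r$ at $w$. Hence
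$$F(\bar w)\ge F(w)+\gamma+\pi_lw_l-M\gamma\|w-\bar w\|.$$
The limit function $w'\mapsto\ell(w',\bar\nu)+\bar\pi_lw'_l$ is convex. Its gradient vanishes at $\bar w$, because $r\to0$. Hence
$$F(w)+\bar\pi_lw_l\ge F(\bar w).$$
Adding the two inequalities and using (b), we get
$$\gamma\le M\gamma\big(|\pi_l-\bar\pi_l|+\|w-\bar w\|\big).$$
This is impossible close to the limit, since $\gamma>0$.

2\. The set $\Sigma$ is definable. If such a sequence exists, then there is a definable $C^1$ curve $(w(s),\nu(s),\pi(s))$ in $\Sigma$ which tends to $(\bar w,\bar\nu,\bar\pi)$ as $s\searrow0$. A dot denotes differentiation in $s$, and all statements refer to small $s$.

A nonnegative definable function which tends to zero has a nonnegative derivative, and the derivative is positive if the function is. Therefore $\dot w_i>0$ and $\dot\pi_i>0$ for $i\in W$, and
$$D:=\sum_{i\in W}\dot\pi_i\dot w_i>0.$$
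The same observation, applied to $M\gamma\pm w_l$ and to $M\gamma\pm r_j$ for each component of $r$, gives
$$
|\dot w_l|+\|\dot r\|=O(\dot\gamma).\tag{13}
$$

The coordinates of $w$ are bounded and monotone, so $\|\dot w\|$ is integrable near zero. Let $\psi$ be one of the functions $w_i,\pi_i$ with $i\in W$. The definable function $\psi\|\dot w\|/\dot\psi$ has a limit in $[0,\infty]$. If the limit were positive, then $\dot\psi/\psi=O(\|\dot w\|)$ would be integrable, although $\ln\psi\to-\infty$. Thus $w_i\|\dot w\|=o(\dot w_i)$ and $\pi_i\|\dot w\|=o(\dot\pi_i)$ for $i\in W$. It follows that
$$
\dot\gamma\|\dot w\|=\sum_{i\in W}(\dot\pi_iw_i+\pi_i\dot w_i)\|\dot w\|=o(D),\qquad \gamma\|\dot w\|^2=o(D).\tag{14}
$$

By linear independence, there are bounded vectors $\zeta(s)$ with $\nabla c_m(w)^\top\zeta=0$ for $m\in A$, $\zeta_l=1$, and $\zeta_i=0$ for $i\in W$. Put $z:=\dot w-\dot w_l\zeta$. Since $c_m$ vanishes along the curve, $z$ may be inserted into (c). Moreover, $z_i=\dot w_i$ for $i\in W$, and $\|z\|=O(\|\dot w\|)$. Differentiating the definition of $r$ yields
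$$\dot r=B\dot w+\sum_{m\in A}\dot\nu_m\nabla c_m(w)+\sum_{i\in V_0}\dot\pi_ie_i.$$
Multiplying by $z$, we obtain $z^\top\dot r=z^\top B\dot w+D$. Since $B$ is bounded, (13) and (14) imply
$$z^\top Bz=-D+z^\top\dot r-\dot w_l\,z^\top B\zeta=-D+O(\dot\gamma\|\dot w\|)=-D+o(D).$$
On the other hand, (c) and (14) give $z^\top Bz\ge-o(D)$. This contradicts $D>0$. □
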